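\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cstr}{\mathcal{C}}
\newcommand{\up}[1]{\langle #1\rangle}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newenvironment{proof}{\par\noindent\emph{Proof.}}{\hfill$\Diamond$\par\medskip}
\newenvironment{example}{\par\medskip\noindent\emph{Example.}}{\hspace{.5em}$\Diamond$\par\medskip}

\title{Lower Bounds for Constraints in Transitive $p$-Groups of Bounded Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-constraint gives every point a list of at most $k$ images, and asks
for an element of a permutation group that respects the lists. Boy de la
Tour and Echenim recognize and solve the so-called linear constraints in
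elementary Abelian $p$-groups, working orbit by orbit. We study how far from
the Abelian case this can be done. Fix $p$, $k\geq 2$ and $c$. Let $t$ be
the least positive degree of a monic polynomial with at most $k$ values
modulo $p$ (modulo $4$ if $p=2$), and let $e=\max(1,\lfloor (c-1)/t\rfloor)$.
If $c>2t$ and the Exponential Time Hypothesis holds, then $k$-constraints in
transitive $p$-groups of degree $n$ and nilpotency class at most $c$ can be
neither solved nor tested for linearity in time $2^{o(\log^e n)}$. For
$(p,k)\neq(2,3)$ we give a matching algorithm, and we show that linear
constraints can be recognized and solved in polynomial time in all
$p$-groups of class at most $2t$. This is class $4$ when $k=p=2$, and class
$2p-2$ when $k=2$ and $p$ is odd.
\end{abstract}
keywords: symmetries, nilpotent groups, Gowers norms, complexity

\section{Introduction}\label{sec-intro}

A search procedure that exploits symmetries must at some point pick a
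suitable one out of a group that is known only by generators. One of the
simplest ways of saying what is suitable is to list the admissible images of
each point. Even this leads to an NP-complete problem, as Lubiw
\cite{Lubiw} showed for automorphism groups of graphs (see also
\cite{KKZ}). One therefore has to restrict the lists or the groups.

Boy de la Tour and Echenim \cite{BE} restrict both, to lists of size at most
$k$ and to elementary Abelian $p$-groups. Their method has two steps. They
first solve the constraint on each orbit separately. If the solutions form a
coset on every orbit, they call the constraint \emph{linear} and combine the
cosets by Gaussian elimination. This always succeeds when $k=p=2$, whereas
the problem is NP-complete for all other $k\geq 2$ and $p$. They suggest
that the method could be extended beyond elementary Abelian groups.

The second step extends to all $p$-groups, because their cosets can be
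intersected in polynomial time \cite{Luks82}. The obstacle is the first
step. It costs almost nothing in \cite{BE}, since a transitive Abelian group
is regular and thus contains at most $k$ solutions. Accordingly, the
hardness proofs of \cite{BE} need many orbits. Our aim is to determine the
cost of a \emph{single} orbit, when the distance from commutativity is
measured by the nilpotency class $c$.

The answer depends on the least positive degree $t$ of a monic polynomial
that takes at most $k$ values modulo $p$, or modulo $4$ if $p=2$. Put
\[e=\max\bigl(1,\lfloor (c-1)/t\rfloor\bigr).\]
For $c>2t$ we pack a satisfiability problem with about $\log^e n$ clauses
into one orbit of size $n$. Under the Exponential Time Hypothesis (ETH), the
first step then cannot be performed in time $2^{o(\log^e n)}$, and neither
can any test of linearity. Except when $(p,k)=(2,3)$, we also show that time
$2^{O(\log^e n)}$ suffices. With this exception the method of \cite{BE}
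therefore extends up to class $2t$, and under ETH no further.

Crestani and Spiga \cite{CS} showed that transitive groups of class $c$ have
order $2^{O(\log^c n)}$ and that this exponent is attained, which bounds the
cost of exhaustive search. We know of no earlier superpolynomial lower bound
for constraints in these groups. The quotient of a degree by $t$ already
appears in the work of Karam \cite{Karam}, on the rank of a single polynomial
of degree less than $p$ with a restricted range. Here the lists vary from
point to point, the degree may exceed $p$, and the group need not consist of
polynomials over a field. Our count of solutions is also close in spirit to
the list decoding bounds of Bhowmick and Lovett \cite{BL}.

The problem is stated in Section \ref{sec-cstr}. Section \ref{sec-cubes}
provides a substitute for regularity, which is used in Section
\ref{sec-count} to count solutions. The algorithm follows in Section
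\ref{sec-solve}. The lower bounds are proved in Section \ref{sec-lower},
which can be read directly after Section \ref{sec-cstr}. We conclude with
the case that is left open.

\section{Definitions}\label{sec-def}

Let $G$ be a permutation group on a set $A$ of $n\geq 2$ points. The image
of $b$ by $g$ is written $b^g$, so that $b^{gg'}=(b^g)^{g'}$, and
$b^S=\{b^g\mid g\in S\}$. The group induced on an orbit $O$ is $G|_O$. The
lower central series is defined by $G_1=G$ and $G_{i+1}=[G_i,G]$. It
satisfies $[G_i,G_j]\leq G_{i+j}$, and $G$ has \emph{class at most} $c$ if
$G_{c+1}=1$.

Groups are given by polynomially many generators, and a coset by a group and
a representative. In polynomial time one can compute block systems and decide
whether a partial map extends to an element of $G$ \cite{Seress}. One can
also compute the intersection of two cosets of permutation $p$-groups
\cite{Luks82,Luks93}.

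A set of positive $3$-clauses is \emph{1-satisfiable} if some truth
assignment, called a \emph{model}, makes exactly one variable true in each
clause. ETH states that for some $\varepsilon>0$, 3-SAT with $v$ variables
cannot be solved in time $O(2^{\varepsilon v})$. By the sparsification lemma
\cite{IPZ} and the linear-size reduction of \cite{Schaefer}, it implies that
1-satisfiability of $N$ clauses cannot be decided in time $2^{o(N)}$.

We write $[m]=\{1,\ldots,m\}$. Given elements $y_1,\ldots,y_m$ of an Abelian
group and $I\subseteq[m]$, we put $y_I=\sum_{i\in I}y_i$. Uniform averages
are denoted by $\E$. The prime $p$ and the integers $k\geq2$ and $c\geq1$
are fixed, and implied constants may depend on them.

\section{Constraints in $p$-groups}\label{sec-cstr}

The following notions are those of \cite{BE}, with cosets in place of linear
varieties.

\begin{definition}
A \emph{$k$-constraint} $\cstr$ assigns to each $b\in A$ a set
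$\cstr(b)\subseteq A$ of size at most $k$. A \emph{solution} is an element
$g\in G$ with $b^g\in\cstr(b)$ for all $b$. For an orbit $O$, let $V_O$ be
the set of elements of $G|_O$ that satisfy $\cstr$ on $O$. The constraint is
\emph{linear} if some $V_O$ is empty or if every $V_O$ is a coset of a
subgroup of $G|_O$.
\end{definition}

We say that $S\subseteq G$ is \emph{$k$-bounded} if $|b^S|\leq k$ for all
$b$. The solution set of a $k$-constraint is $k$-bounded, and if $S$ is
$k$-bounded then so is $Sg$.

\begin{definition}
Let $R=\F_p$ if $p$ is odd and $R=\Z/4\Z$ if $p=2$. Then $t=t(p,k)$ is the
least positive degree of a monic polynomial in $R[y]$ that takes at most $k$
values on $R$, and $e=\max(1,\lfloor(c-1)/t\rfloor)$.
\end{definition}

Thus $t(e+1)\geq c$. Moreover $te+1\leq c$ if $c>t$, and $e\geq2$ iff
$c>2t$.

For $p=2$ we have $t=1$ if $k\geq4$, and otherwise $t=2$, as $y^2$ shows.
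For odd $p$, the powers $y^{p-1}$ and $y^{(p-1)/2}$ show that $t\leq p-1$,
and that $t\leq(p-1)/2$ when $k\geq3$. A function on $\F_p$ with exactly two
values has a non-zero sum, hence degree $p-1$. Therefore $t(p,2)=p-1$.

\begin{example}
Let $G$ consist of the permutations $(x,z)\mapsto(x+u,z+f(x))$ of
$\F_3^d\times\F_3$, where $f$ is a polynomial of degree at most $4$. This
group is transitive and of class at most $5$. The $2$-constraint
$\cstr(x,z)=\{(x,z),(x,z+1)\}$ asks for an $f$ with values in $\{0,1\}$, and
the square of any quadratic polynomial is a solution. Here $t=2$ and $e=2$.
\end{example}

\section{From permutations to cubes}\label{sec-cubes}

In this section and the next, $G$ is a transitive $p$-group of class at most
$c$, and $n=p^d$. We index the points by $\Z^d$, and show that no element of
$G$ moves exactly one vertex of a $c$-dimensional cube. For $c=1$ this is the
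regularity used in \cite{BE}. We then show that, for elements with many
fixed points, the indices can be taken modulo a constant.

\subsection{Indexing the points}

Fix a point $a$, with stabilizer $K$. There is a chain
$K=K_0<K_1<\cdots<K_d=G$ in which each term is normal of index $p$ in the
next. Choose $h_i\in K_i\setminus K_{i-1}$, and for $x\in\Z^d$ and $g\in G$
let
\[\pi(x)=h_1^{x_1}\cdots h_d^{x_d},\qquad a_x=a^{\pi(x)},\qquad
\phi_g(x)=\pi(x)\,g\,\pi(x)^{-1}.\]
Since $K_i=K_{i-1}\up{h_i}$, every point is $a_x$ for some $x\in\N^d$. We
use no other property of the $h_i$. Note that $g$ fixes $a_x$ iff
$\phi_g(x)\in K$. All these functions of $x$ are periodic, so that we may
speak of the \emph{density} of the set of $x$ with a given property.

The next lemma is standard for polynomial maps into nilpotent groups
\cite{Leibman}. We include the proof by Host--Kra cube groups, as in
\cite[Section 6]{GT}.

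\begin{lemma}\label{lem-cube}
Let $g\in G$, $L\leq G$ and $x,y_1,\ldots,y_c\in\Z^d$. If
$\phi_g(x+y_I)\in L$ for all $I\subsetneq[c]$, then this also holds for
$I=[c]$, and every homomorphism $\psi$ from $L$ to an Abelian group satisfies
$\sum_{I\subseteq[c]}(-1)^{|I|}\psi(\phi_g(x+y_I))=0$.
\end{lemma}
\begin{proof}
Consider the group of tuples of elements of $G$ indexed by the sets
$I\subseteq[c]$. Let $u\up{T}$ be the tuple equal to $u$ when $I\supseteq T$
and to $1$ otherwise. Then
\[[u\up{T},v\up{T'}]=[u,v]\up{T\cup T'}.\]
List the subsets of $[c]$ as $T_1,T_2,\ldots$ by non-decreasing size. Let
$\Gamma_j$ be generated by the $u\up{T_i}$ with $i\geq j$ and
$u\in G_{|T_i|+1}$. By the identity above, $\Gamma_j$ is normal in
$\Gamma_1$. Hence every element of $\Gamma_1$ is an ordered product
$\prod_T u_T\up{T}$ with $u_T\in G_{|T|+1}$, and in particular with
$u_{[c]}=1$.

The identity also shows that $h\up{T}$ normalizes $\Gamma_1$ whenever
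$h\in G$ and $|T|\leq1$. The tuple $(\pi(x+y_I))_I$ is a product of such
elements, and $g\up{\emptyset}\in\Gamma_1$. Thus $(\phi_g(x+y_I))_I$ lies in
$\Gamma_1$, and we may write $\phi_g(x+y_I)=\prod_{T\subseteq I}u_T$. By
induction on $|T|$ all the $u_T$ lie in $L$, which gives the first claim. The
alternating sum equals $\pm\psi(u_{[c]})=0$.
\end{proof}

\begin{corollary}\label{cor-cube}
Let $g\in G$ and $x,y_1,y_2,\ldots\in\Z^d$.
\begin{enumerate}
\item[(a)] If $g$ moves $a_x$, then it moves $a_{x+y_I}$ for some non-empty
$I\subseteq[c]$.
\item[(b)] If $g$ fixes $a_{x+y_I}$ for all $I\subseteq[m]$ with $|I|<c$,
then it does so for all $I\subseteq[m]$.
\item[(c)] If $g\neq1$, then $g$ moves $a_x$ on a set of density at least
$2^{-c}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), apply Lemma \ref{lem-cube} with $L=K$, origin $x+y_{[c]}$ and
directions $-y_i$. For (b), take a minimal $I$ such that $a_{x+y_I}$ is
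moved, and apply (a) at this point with $c$ of the directions $-y_i$,
$i\in I$. For (c), apply (a) at a moved point with independent uniform $y_i$
modulo $|G|$. Each of the $2^c-1$ other vertices is then uniformly
distributed.
\end{proof}

Take $x=0$ in (b), and unit vectors (with repetitions) for the $y_i$. It
follows that an element of $G$ is determined by the images of the points
$a_x$ with $x\in\N^d$ and $\sum x_i<c$. Hence every $k$-bounded set $S$
satisfies
\begin{equation}\label{eq-base}
|S|\leq k^{(d+1)^{c-1}}.
\end{equation}

\subsection{Elements with many fixed points}

\begin{lemma}\label{lem-order}
For every $\varepsilon>0$ there is an integer $M=M(p,c,\varepsilon)\geq1$
such that $g^M=1$ whenever $g$ fixes $a_x$ on a set of density at least
$\varepsilon$.
\end{lemma}
\begin{proof}
We use induction on $c$, starting from the trivial group. The subgroup
$Z=G_c$ is central, so $Z\cap K=1$ by transitivity. The group induced on the
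$Z$-orbits has class at most $c-1$. By induction, a bounded power $g'$ of $g$
preserves every $Z$-orbit, that is, $\phi_{g'}(x)\in KZ=K\times Z$ for all
$x$. Let $z(x)$ be the component of $\phi_{g'}(x)$ in $Z$, written
additively. Then $g'$ acts as $z(x)$ on the $Z$-orbit of $a_x$, and $z$
vanishes on a set of density at least $\varepsilon$. It suffices to bound the
order of each $z(x)$.

Fix $x$, and let $j$ range over the first $\lceil c/\varepsilon\rceil$
positive integers prime to $p$. If $y$ is uniform modulo $|G|$, then so is
$x+jy$. Hence for some $y$ we have $z(x+jy)=0$ for $c$ distinct values
$j_1,\ldots,j_c$ of $j$. By Lemma \ref{lem-cube} the $c$-th differences of
$j\mapsto z(x+jy)$ vanish, so that
\[z(x+jy)=\sum_{0\leq i<c}\binom{j}{i}\zeta_i,\qquad\mbox{with }
\zeta_i\in Z\mbox{ and }\zeta_0=z(x).\]
The integer matrix with entries $\binom{j_l}{i}$ has a non-zero determinant
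of bounded size. By Cramer's rule this determinant annihilates $\zeta_0$.
\end{proof}

\begin{lemma}\label{lem-period}
For every $M\geq1$ there is an integer $q=q(c,M)\geq1$ such that, if $g^M=1$,
then $\phi_g(x)$ depends only on $x$ modulo $q$.
\end{lemma}
\begin{proof}
Consider the free nilpotent group of class $c$ on two generators $u,v$,
subject to $u^M=1$. As in any finitely generated nilpotent group, its
elements of finite order form a finite normal subgroup. Some power $v^q$
therefore commutes with $u$. It follows that each $h_i^q$ commutes with all
the conjugates of $g$.
\end{proof}

\section{Counting solutions}\label{sec-count}

We now lower the exponent $c-1$ in (\ref{eq-base}) to $e$. Let $s=e+1$. We
first show that a well separated family of many more than $2^{d^e}$ functions
takes arbitrary values on the $s$-th level of some cube. Ramsey's theorem
turns this into disjoint $s$-sets that can be switched on and off
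independently. Since $ts\geq c$, no $t$ switches can interact. This yields a
polynomial of degree less than $t$ with at most $k$ values, which is
impossible.

\subsection{Large families realize all hypergraphs}

Let $X=(\Z/q\Z)^d$. The Gowers norm of $u:X\to\mathbb{R}$ is defined by
\[\|u\|_{U^s}^{2^s}=\E_{x,y_1,\ldots,y_s}\prod_{I\subseteq[s]}u(x+y_I).\]
We use two standard consequences of the Cauchy--Schwarz inequality
\cite[Chapter 11]{TV}. First, $\|u\|_{U^m}\geq|\E u|$ for all $m\geq1$.
Second, if $b_i(y_1,\ldots,y_s)$ is bounded by $1$ in absolute value and does
not depend on $y_i$, then for every $x$
\begin{equation}\label{eq-box}
\bigl|\E_{y_1,\ldots,y_s}\,u(x+y_{[s]})\,b_1\cdots b_s\bigr|\leq\|u\|_{U^s}.
\end{equation}

A map $P:X\to\mathbb{R}/\Z$ has \emph{degree at most} $e$ if all its
differences of order $e+1$ vanish. We need the inverse theorem of Jamneshan,
Shalom and Tao \cite[Theorem 1.11]{JST}:
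\begin{quote}
for all $q,e\geq1$ and $\eta>0$ there is an $\varepsilon>0$, independent of
$d$, such that if $|u|\leq1$ and $\|u\|_{U^{e+1}}>\eta$, then
$|\E_x\,u(x)\exp(-2\pi iP(x))|>\varepsilon$ for some $P$ of degree at most
$e$.
\end{quote}
We may assume that $P(0)=0$, and there are only $2^{O(d^e)}$ such maps.
Indeed, the differences of order $e$ of $P$ are additive in each direction,
hence annihilated by $q$. So $qP$ has degree at most $e-1$, and by induction
$q^eP=0$. Moreover, by Newton's formula, $P$ is determined by its values at
the points $x\in\N^d$ with $\sum x_i\leq e$.

The following lemma is a relative of Haussler's packing lemma
\cite{Haussler} and of its version for higher arities, due to Chernikov and
Towsner \cite{CT}.

\begin{lemma}\label{lem-shatter}
For all $q$, $m\geq s$ and $\delta>0$ there is a constant $C$, independent of
$d$, with the following property. Let $\mathcal{F}$ be a family of more than
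$2^{Cd^e}$ functions $X\to\{0,1\}$, any two of which differ on a set of
density at least $\delta$. Then there are $x,y_1,\ldots,y_m\in X$ such that,
for every set $H$ of $s$-subsets of $[m]$, some $f\in\mathcal{F}$ satisfies
\[f(x+y_I)=1\iff I\in H\qquad\mbox{for all }I\subseteq[m]\mbox{ with }|I|=s.\]
\end{lemma}
\begin{proof}
Choose $\eta>0$ with $2^{2^m}\sqrt\eta<(\delta/4)^{2^m}$. For a subfamily
$\mathcal{G}$, let $\mu=\E_{f\in\mathcal{G}}f$ and $u_f=f-\mu$. Call
$\E_x\mu(x)^2$ the \emph{energy} of $\mathcal{G}$, and call $\mathcal{G}$
\emph{uniform} if
\[\E_{f,f'\in\mathcal{G}}\|u_fu_{f'}\|_{U^s}\leq\eta.\]

Suppose that $\mathcal{G}$ is not uniform. Then there is an $f'$ such that
$\|u_fu_{f'}\|_{U^s}>\eta/2$ for a proportion at least $\eta/2$ of the $f$.
Let $\varepsilon$ be given by the inverse theorem for $\eta/2$. Each of these
$f$ satisfies $\E_x\,u_fw\geq\varepsilon/2$ for some function $w$ of the form
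$\pm u_{f'}\cos2\pi P$ or $\pm u_{f'}\sin2\pi P$. Group them according to one
such $w$, and put the other members of $\mathcal{G}$ in one more part. This
gives $Q\leq2^{O(d^e)}$ parts.

Since $|w|\leq1$, the mean $\mu'$ of a part associated with some $w$ satisfies
$\E_x(\mu'-\mu)^2\geq\varepsilon^2/4$. The average energy of the parts,
weighted by size, thus exceeds that of $\mathcal{G}$ by at least $2\beta$,
where $\beta=\eta\varepsilon^2/16$. The parts of relative size less than
$\beta/Q$ contribute at most $\beta$ to this average. Hence some part of
relative size at least $\beta/Q$ gains at least $\beta$ in energy. We start
from $\mathcal{F}$ and iterate. As energies lie in $[0,1]$, we reach a uniform
family $\mathcal{G}$ in at most $1/\beta$ steps. If $C$ is large, then
$|\mathcal{G}|\geq2$.

Let $v=\mu(1-\mu)$. Two independent members of $\mathcal{G}$ differ at $x$
with probability $2v(x)$, and they are distinct with probability at least
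$1/2$. So $\E v\geq\delta/4$, and since $0\leq v\leq1$,
\[\E_{x,y}\prod_{|I|=s}v(x+y_I)\ \geq\ \|v\|_{U^m}^{2^m}\ \geq\
(\delta/4)^{2^m}.\]
For a non-empty set $\mathcal{I}$ of $s$-subsets of $[m]$, let
$\rho_{\mathcal{I}}=\E_f\prod_{I\in\mathcal{I}}u_f(x+y_I)$. Fix
$I_0\in\mathcal{I}$. Every other member of $\mathcal{I}$ misses an element of
$I_0$. Applying (\ref{eq-box}) to the variables $y_i$, $i\in I_0$, we get
\[\E_{x,y}\,\rho_{\mathcal{I}}^2
=\E_{f,f'}\E_{x,y}\prod_{I\in\mathcal{I}}(u_fu_{f'})(x+y_I)\leq\eta.\]
By the choice of $\eta$, there are $x,y_1,\ldots,y_m$ for which
$\prod_{|I|=s}v(x+y_I)>\sum_{\mathcal{I}}|\rho_{\mathcal{I}}|$. The proportion
of $f\in\mathcal{G}$ that realize a given $H$ is then
\[\E_f\prod_{I\in H}(\mu+u_f)(x+y_I)\prod_{|I|=s,\,I\notin H}(1-\mu-u_f)(x+y_I).\]
On expanding, this is at least
$\prod_{|I|=s}v(x+y_I)-\sum_{\mathcal{I}}|\rho_{\mathcal{I}}|>0$.
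\end{proof}

\subsection{Independent switches}

Lemma \ref{lem-shatter} says nothing about the other levels of the cube. We
control them by the theorem of Ne\v{s}et\v{r}il and R\"odl \cite{NR}, also
due to Abramson and Harrington \cite{AH}. Here hypergraphs are finite,
$s$-uniform and linearly ordered, and copies are induced and preserve the
order. The theorem states that for all $H_0$, $H_1$ and $l$ there is an $H$
such that, if the copies of $H_0$ in $H$ are coloured with $l$ colours, then
all those inside some copy of $H_1$ have the same colour.

\begin{lemma}\label{lem-switch}
For all $r$ and $l$ there is an $m$ with the following property. Let
$\mathcal{X}$ be a family of colourings of the subsets of $[m]$ with $l$
colours, some of which are called \emph{marked}. Assume that every set of
$s$-subsets of $[m]$ is the set of marked $s$-subsets of some member of
$\mathcal{X}$. Then there are disjoint $s$-sets $E_1,\ldots,E_r\subseteq[m]$,
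with union $W$, and colourings $\chi_J\in\mathcal{X}$ for $J\subseteq[r]$,
such that
\begin{enumerate}
\item[(i)] for each $I\subseteq W$, the colour $\chi_J(I)$ depends on $J$
only through the set $\{i\in J\mid E_i\subseteq I\}$;
\item[(ii)] $\chi_J(E_i)$ is marked iff $i\in J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Cut $[rs]$ into $r$ intervals of length $s$. Let $H_J$ be the hypergraph on
$[rs]$ whose edges are the intervals with index in $J$. Let $H_1$ be the
disjoint union of all the $H_J$, placed one after the other. Apply the
theorem above once for each isomorphism type of induced subhypergraph of
$H_1$. We obtain an $H$ such that, for any $l$-colouring of its sets of
vertices, there is a copy of $H_1$ in which sets that induce isomorphic
ordered hypergraphs have the same colour.

The \emph{pattern} of $\chi\in\mathcal{X}$ on a set of size $rs$ is its
restriction to the subsets of this set, transported to $[rs]$ by the
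increasing bijection. Colour each $rs$-subset of $[m]$ by the set of patterns
that occur on it. The number of colours does not depend on $m$. If $m$ is
large, Ramsey's theorem gives a set $U$, of the same size as the vertex set of
$H$, all of whose $rs$-subsets carry the same patterns.

Place $H$ on $U$, take a $\chi\in\mathcal{X}$ whose marked $s$-sets are the
edges of $H$, and find a copy of $H_1$ as above. The patterns of $\chi$ on its
parts $H_J$ satisfy (i) and (ii). By the choice of $U$, all these patterns
occur on any one $rs$-subset $W$ of $U$.
\end{proof}

\begin{example}
In the example of Section \ref{sec-cstr}, the solutions
$(\sum_{i\in J}x_{2i-1}x_{2i})^2$ provide switches $E_i=\{2i-1,2i\}$ of size
$2$ on the cube $\{0,1\}^{2r}$. At the top vertex their value is $|J|^2$, a
polynomial in $|J|$ with two values. The next proof shows that switches of
size $3$ would produce a non-constant linear polynomial with two values.
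\end{example}

\subsection{Bounded sets in an Abelian subgroup}

\begin{lemma}\label{lem-squares}
Assume that $p$ is odd or $k=2$. If $S$ is a $k$-bounded subset of an Abelian
subgroup $B$ of $G$, then $|\{g^2\mid g\in S\}|\leq2^{O(d^e)}$.
\end{lemma}
\begin{proof}
We first reduce to bounded exponent. Let $\varepsilon=1/\binom{k+1}{2}$. Take
a maximal subset $S_0\subseteq S$ in which any two members agree at $a_x$ on
a set of density less than $\varepsilon$. At each point two of any $k+1$
members of $S$ agree, hence $|S_0|\leq k$. By maximality and Lemma
\ref{lem-order}, every $g\in S$ satisfies $(gg_0^{-1})^M=1$ for some
$g_0\in S_0$. After splitting $S$ into $k$ parts and translating them, we may
therefore assume that the exponent of $B$ divides $M$. By Lemma
\ref{lem-period}, whether two elements of $B$ agree at $a_x$ now depends only
on the class of $x$ in $X=(\Z/q\Z)^d$.

We write $B$ additively. For each $x\in X$, agreement at $a_x$ divides $S$
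into at most $k$ classes. Number them, and let $\kappa_g(x)\in[k]$ be the
number of the class of $g$. If $g-g'$ fixes $a_x$, then so does $2g-2g'$.
Hence agreement of the doubles at $a_x$ also defines at most $k$ classes,
which we number by $\kappa'_g(x)\in[k]$. If $2g\neq2g'$, then $\kappa'_g$ and
$\kappa'_{g'}$ differ on a set of density at least $2^{-c}$, by Corollary
\ref{cor-cube}(c).

Let $\delta=2^{-c}/(2k)$. For $\nu\in[k]$, consider the indicator functions
of the sets $\{x\mid\kappa'_g(x)=\nu\}$, and choose among them a maximal
family $\mathcal{F}_\nu$ with mutual distances at least $\delta$. For each $g$
and $\nu$, pick a member of $\mathcal{F}_\nu$ at distance less than $\delta$
from the indicator given by $g$. If $g$ and $g'$ pick the same $k$ members,
then $\kappa'_g$ and $\kappa'_{g'}$ differ on a set of density less than
$2k\delta$, and so $2g=2g'$. The number of doubles is thus at most
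$\prod_\nu|\mathcal{F}_\nu|$.

Let $r$ be large in terms of $p,k,c$. Take $m$ from Lemma \ref{lem-switch}
with $l=k^2$, and $C$ from Lemma \ref{lem-shatter}. We assume that some
$|\mathcal{F}_\nu|$ exceeds $2^{Cd^e}$ and derive a contradiction. Lemma
\ref{lem-shatter} gives $x,y_1,\ldots,y_m$, which we lift to $\Z^d$. Put
$b_I=a_{x+y_I}$. Apply Lemma \ref{lem-switch} to the colourings
$I\mapsto(\kappa_g(x+y_I),\kappa'_g(x+y_I))$, a colour being marked when its
second component is $\nu$. We get sets $E_1,\ldots,E_r$ with union $W$, and
elements $g_J\in S$. For $T\subseteq[r]$ let
\[D_T=\sum_{J\subseteq T}(-1)^{|T\setminus J|}g_J,\qquad\mbox{so that}\qquad
g_J=\sum_{T\subseteq J}D_T.\]
By (ii), the element $2D_{\{i\}}$ moves $b_{E_i}$.

Let $I\subseteq W$. If $E_i\not\subseteq I$ for some $i\in T$, then $D_T$
fixes $b_I$. Indeed its terms pair up as $\pm(g_{J\cup\{i\}}-g_J)$, and these
fix $b_I$ by (i). When $|T|\geq t$, the sets $E_i$ with $i\in T$ cover at
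least $ts\geq c$ elements, so this applies to every $I$ of size less than $c$.
By Corollary \ref{cor-cube}(b),
\begin{equation}\label{eq-degree}
D_T\mbox{ fixes }b_I\mbox{ whenever }|T|\geq t\mbox{ and }I\subseteq W.
\end{equation}

Next we find one vertex that is moved by many of the $2D_{\{i\}}$. Give each
$i\in[r]$ an independent uniform label in $[c]$. For $Q\subseteq[c]$, let
$W_Q$ be the union of the $E_i$ with label in $Q$. Fix $i$ and the labels of
the other indices, and let $Y_\ell$ be the union of the $E_j$, $j\neq i$, with
label $\ell$. Apply Corollary \ref{cor-cube}(a) at $b_{E_i}$, with directions
$y_{Y_1},\ldots,y_{Y_c}$. There is a non-empty $Q$ such that $2D_{\{i\}}$
moves $b_I$ for $I=E_i\cup\bigcup_{\ell\in Q}Y_\ell$. With probability at
least $1/c$ the label of $i$ lies in $Q$, and then $I=W_Q$. Hence, for some
labelling and some $Q$, the point $b=b_{W_Q}$ is moved by $2D_{\{i\}}$ for at
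least $r/(c2^c)$ indices $i$.

The images $b^{g_J}$ take at most $k$ values. Since $r$ is large, Ramsey's
theorem gives a set $U$ of $p$ of these indices such that, for
$J\subseteq U$, the image $b^{g_J}$ depends only on $|J|$. Now work in the
quotient of $B$ by the stabilizer of $b$. For $T\subseteq U$ of size $i$, the
class $\zeta_i$ of $D_T$ depends only on $i$. We have $2\zeta_1\neq0$, and
$\zeta_i=0$ for $i\geq t$ by (\ref{eq-degree}). For $J\subseteq U$ of size
$j$, the class of $g_J-g_\emptyset$ is
\[\sum_{1\leq i<t}\binom{j}{i}\zeta_i,\]
and this takes at most $k$ values for $0\leq j\leq p$.

If $k=p=2$, then $t=2$, and the values $0,\zeta_1,2\zeta_1$ are distinct,
which is a contradiction. If $p$ is odd, map the non-trivial $p$-group
generated by the $\zeta_i$, $i\geq1$, onto $\F_p$. As $t<p$, we obtain a
polynomial over $\F_p$ of positive degree less than $t$ with at most $k$
values. After scaling it is monic, which contradicts the definition of $t$.
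\end{proof}

\subsection{Arbitrary constraints}

When $k=p=2$ we shall count cosets of solutions. The following description
of these cosets holds in any permutation group.

\begin{lemma}\label{lem-cluster}
Let $S$ be the solution set of a $2$-constraint, and $g_0\in S$. Then
$Sg_0^{-1}$ lies in an Abelian subgroup. The relation $(g'g^{-1})^2=1$ is an
equivalence on $S$, and its classes are cosets. They correspond bijectively
to the squares of the elements of $Sg_0^{-1}$.
\end{lemma}
\begin{proof}
The set $Sg_0^{-1}$ is the solution set of a constraint with lists
$\{b,\tau(b)\}$, for some map $\tau:A\to A$. If a solution moves $b$, then it
also moves the image $\tau(b)$, and so on. Hence $Sg_0^{-1}$ consists of the
elements of $G$ that are products of distinct cycles of $\tau$. These cycles
are disjoint, and therefore commute. Two such products have the same square
iff they use the same cycles of length at least $3$. This means that they lie
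in the same coset of the group of those elements of $G$ that are products of
$2$-cycles of $\tau$. Such a coset is contained in $Sg_0^{-1}$ if it meets it.
\end{proof}

We call these classes the \emph{clusters} of $S$.

\begin{theorem}\label{thm-count}
Let $G$ be a transitive $p$-group of degree $n$ and class at most $c$. If $p$
is odd or $k\geq4$, then a $k$-constraint has $2^{O(\log^en)}$ solutions. If
$k=p=2$, then its solutions form $2^{O(\log^en)}$ clusters.
\end{theorem}
\begin{proof}
The case $k=p=2$ follows from Lemmas \ref{lem-squares} and \ref{lem-cluster}.
If $p=2$ and $k\geq4$, then $t=1$ and (\ref{eq-base}) applies.

For odd $p$ we bound the size of any $k$-bounded set $S$, by induction on $c$.
Let $Z=G_c$, and let $B$ be the kernel of the action on the $Z$-orbits. Since
$Z$ is central, an element of $B$ acts on each $Z$-orbit as some element of
$Z$. Hence $B$ is Abelian. The image of $S$ in $G/B$ is $k$-bounded on the
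$Z$-orbits, and has size $2^{O(d^e)}$ by induction. Each fibre $S\cap Bg$ is a
translate of a $k$-bounded subset of $B$. Squaring is injective in $B$, so the
fibre has size $2^{O(d^e)}$ by Lemma \ref{lem-squares}.
\end{proof}

Applied to groups like that of the example in Section \ref{sec-cstr}, this is
a bound on list recovery of Reed--Muller codes. For odd $p$ and fixed
$D\geq t$, at most $2^{O(d^{\lfloor D/t\rfloor})}$ functions of degree at most
$D$ on $\F_p^d$ take all their values in prescribed lists of size $k$.

\section{Solving constraints}\label{sec-solve}

Theorem \ref{thm-count} also bounds the number of partial solutions on a
block of imprimitivity. We can therefore proceed along a chain of block
systems, in the manner of Luks \cite{Luks82}.

\begin{theorem}\label{thm-algo}
Let $(p,k)\neq(2,3)$. In transitive $p$-groups of degree $n$ and class at
most $c$, the solutions of a $k$-constraint (their clusters if $k=p=2$) can
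be listed in time $2^{O(\log^en)}$.
\end{theorem}
\begin{proof}
Compute a maximal chain of block systems. Every block that is not a point
consists of $p$ blocks of the level below. For blocks $\Delta,\Delta'$ of the
same level, let $S(\Delta,\Delta')$ be the set of bijections
$\Delta\to\Delta'$ that extend to elements of $G$ and satisfy the constraint
on $\Delta$. Compose them with a fixed element of $G$ that maps $\Delta'$ to
$\Delta$. We obtain the solution set of a $k$-constraint in the group induced
on $\Delta$ by its setwise stabilizer, which is a transitive $p$-group of
class at most $c$. By Theorem \ref{thm-count}, $S(\Delta,\Delta')$ has at most
$\Lambda=2^{O(\log^en)}$ elements, or clusters if $k=p=2$.

We compute these polynomially many sets from the lowest level up to $S(A,A)$.
Try the $p!$ matchings between the sub-blocks of $\Delta$ and those of
$\Delta'$. For each matching, try the at most $\Lambda^p$ choices of one
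partial solution per matched pair. Keep their union if it extends to an
element of $G$.

If $k=p=2$, choose one cluster per matched pair instead. The unions of their
members form a coset of an elementary Abelian $2$-group. Intersect it with
the coset of bijections $\Delta\to\Delta'$ induced by $G$. The non-empty
intersections cover $S(\Delta,\Delta')$, and each of them lies in one cluster.
We group them by testing $(g'g^{-1})^2=1$ on representatives, and recover each
cluster as the smallest coset that contains its pieces. In both cases the
total time is $\Lambda^{O(1)}n^{O(1)}$.
\end{proof}

\begin{corollary}\label{cor-linear}
Let $(p,k)\neq(2,3)$. In $p$-groups of class at most $2t(p,k)$, with any
number of orbits, linear $k$-constraints can be recognized and solved in
polynomial time.
\end{corollary}
\begin{proof}
Here $e=1$, so Theorem \ref{thm-algo} computes every $V_O$ in polynomial
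time. A non-empty explicit list is a coset iff it is closed under
$(g,g',g'')\mapsto g{g'}^{-1}g''$. For $k=p=2$, the set $V_O$ is a coset iff
it is a single cluster, because a group whose orbits have size at most $2$ has
exponent at most $2$. If some $V_O$ is empty there is no solution. If all are
cosets, we intersect their product with $G$.
\end{proof}

\section{Lower bounds}\label{sec-lower}

Assume that $c>t$, so that $te+1\leq c$. As in \cite{BE} we reduce from
1-satisfiability, but we represent the occurrences of variables by monomials
of degree $e$, all within one orbit. The groups consist of polynomial maps
extended by translations. Such groups are a known source of examples with
large bases \cite{GMMS}.

\subsection{A polynomial with few values}

Fix a monic $\theta\in R[y]$ of degree $t$ with at most $k$ values, and take
$\theta=y^t$ if $p=2$ or $k=2$. Composing with $\theta$ keeps the range of a
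polynomial small, as in \cite[Example 1.5]{Karam}. We also need to recognize
the shifts of $\theta$.

\begin{lemma}\label{lem-rigid}
Let $h\in R[y]$ be monic of degree $t$, with
$h(y)\in\{\theta(y),\theta(y+1)\}$ for all $y\in R$. Then $h$ is one of the
polynomials $\theta(y)$ and $\theta(y+1)$. Moreover,
$2(\theta(y+1)-\theta(y))$ does not vanish on all of $R$.
\end{lemma}
\begin{proof}
If $p$ is odd and $k\geq3$, the product $(h-\theta(y))(h-\theta(y+1))$ has
degree at most $2t-2<p$ and vanishes on $\F_p$. So one factor is zero.

If $p$ is odd and $k=2$, then $h(y)=1$ for $y\neq0,-1$, while $h(0)$ and
$h(-1)$ lie in $\{0,1\}$. The values of a monic polynomial of degree $p-1$
sum to $-1$. Hence $h(0)+h(-1)=1$, and $h$ agrees everywhere with one of the
two shifts. Their degree is less than $p$, so they are equal.

If $p=2$ and $t=1$, then $h=y+h(0)$ with $h(0)\in\{0,1\}$. If $p=t=2$, then
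$h=y^2+uy+v$ has values in $\{0,1\}$. Comparing $h(0)$ and $h(2)$ gives
$u\in\{0,2\}$. Then $h(0)$ and $h(1)$ give $(u,v)=(0,0)$ or $(2,1)$.

The last claim holds for odd $p$ because $\theta$ is not a constant function,
and for $p=2$ by taking $y=0$.
\end{proof}

\subsection{Packing clauses into one orbit}

Let $\Phi$ be a set of $N$ positive $3$-clauses. Take the least $d_0$ with
$\binom{d_0}{e}\geq N$, let $d=3d_0$, and split $[d]$ into three parts of size
$d_0$. For $i\in[3]$, choose distinct $e$-subsets $E_{1i},\ldots,E_{Ni}$ of
the $i$-th part. The set $E_{ji}$ stands for the $i$-th position of the
$j$-th clause. For $I\subseteq[d]$ we write $x^I=\prod_{l\in I}x_l$, and
$1_I\in R^d$ for the indicator vector of $I$.

In $R[x_1,\ldots,x_d,y]$, give weight $1$ to each $x_l$ and weight $e$ to $y$.
For a polynomial $f$, let $\lambda$ be the coefficient of $y^t$, and
$\beta_{ji}$ that of $y^{t-1}x^{E_{ji}}$. Let $V$ be the module of polynomials
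whose monomials have weight at most $te$ and that satisfy the following
equations.
\begin{enumerate}
\item[(V1)] $\beta_{ji}=\beta_{j'i'}$ whenever the two positions hold the
same variable.
\item[(V2)] $\beta_{j1}+\beta_{j2}+\beta_{j3}=t\lambda$ for all $j$.
\item[(V3)] If $p=t=2$, the coefficient of $x^{E_{j1}\cup E_{j2}}$ is zero
for all $j$.
\end{enumerate}
These equations only involve monomials of weight exactly $te$. Translating
the variables changes a polynomial by terms of lower weight. Hence $V$ is
invariant under translations, and it contains the constants. The maps
\[(x,y,z)\mapsto(x+u,\ y+v,\ z+f(x,y)),\qquad u\in R^d,\ v\in R,\ f\in V,\]
therefore form a transitive $p$-group $G_\Phi$ on $A=R^d\times R\times R$.

This group is a quotient of $V\rtimes R^{d+1}$, so it is metabelian. For
$i\geq1$, the term $(G_\Phi)_{i+1}$ consists of maps with $u=v=0$ and $f$ of
weight at most $te-i$. The class is thus at most $te+1\leq c$.

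Let $L(1_I)=\{0,1\}$ if $I$ is one of the $E_{ji}$, and $L(1_I)=\{0\}$ for the
other sets $I$ of size at most $e$. Let $L(x)=R$ for all remaining $x$. We
define
\[\cstr_\Phi(x,y,z)=\{(x,\ y,\ z+\theta(y+\xi))\mid\xi\in L(x)\}.\]
This is a $k$-constraint by the choice of $\theta$. We have
$n=|R|^{d+2}=2^{O(N^{1/e})}$. Generators of $V$ are obtained by linear algebra
over $R$ in $d^{O(1)}$ unknowns, so the instance is built in time $n^{O(1)}$.

\begin{example}
For $k=p=2$ and $c=5$ we have $e=2$, and the positions are edges of a graph
on $d=O(\sqrt N)$ vertices. The intended solutions are $(y+P(x))^2$ modulo
$4$, where $P$ is a quadratic form. The term $2yP$ reveals the coefficients
of $P$ only modulo $2$, so (V2) cannot tell one true variable from three.
Equation (V3) does so by inspecting the term $P^2$.
\end{example}

\begin{lemma}\label{lem-reduction}
There is a surjection from the solutions of $\cstr_\Phi$ in $G_\Phi$ onto the
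models of $\Phi$, which is constant on every coset that consists of
solutions.
\end{lemma}
\begin{proof}
Given a model, let $\xi_{ji}\in\{0,1\}$ be the value of position $(j,i)$, and
put
\[P=\sum_{j,i}\xi_{ji}\,x^{E_{ji}},\qquad f=\theta(y+P).\]
The monomials of $f$ have weight at most $te$, and its part of weight $te$ is
$(y+P)^t$. So $\lambda=1$ and $\beta_{ji}=t\xi_{ji}$. The only chosen sets
inside $E_{j1}\cup E_{j2}$ are $E_{j1}$ and $E_{j2}$, hence the coefficient of
$x^{E_{j1}\cup E_{j2}}$ in $P^2$ is $2\xi_{j1}\xi_{j2}=0$. Thus $f\in V$. Since
$P(x)\in L(x)$ for all $x$, the element given by $f$ and $u=v=0$ is a
solution.

Conversely, a solution has $u=v=0$ and is given by some $f\in V$, with
$f(0,y)=\theta(y)$ for all $y\in R$. If $p$ is odd or $t=1$, this forces
$\lambda=1$. If $p=t=2$, the values at $y=0,1,2$ show that $\lambda$ is odd.
The polynomial $2y^2+2y$ then lies in $V$ and vanishes on $R$. Adding it if
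necessary, we may again assume that $\lambda=1$. Hence $f(x,\cdot)$ is monic of
degree $t$ for every $x$. By Lemma \ref{lem-rigid}, for $|I|\leq e$ we have
\begin{equation}\label{eq-decode}
f(1_I,y)=\theta(y+\xi_I)\quad\mbox{with }\xi_I\in L(1_I).
\end{equation}
The two shifts of $\theta$ are different functions, so $\xi_I$ is determined
by the solution. Put $\xi_{ji}=\xi_{E_{ji}}$, and define $P$ as above.

The \emph{multilinear reduction} of a polynomial replaces every positive power
of $x_l$ by $x_l$. It preserves the values on $\{0,1\}^d$ and is determined by
them. For polynomials of degree at most $D$, it also preserves the coefficient
of $x^I$ when $|I|=D$. Let $f_1(x)$ be the coefficient of $y^{t-1}$ in
$f-\theta(y)$. It has degree at most $e$, and $f_1(1_I)=t\xi_I$ for
$|I|\leq e$. By M\"obius inversion its multilinear reduction is $tP$, and
therefore $\beta_{ji}=t\xi_{ji}$. As $t\neq0$ in $R$, equation (V1) shows that
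the $\xi_{ji}$ define a truth assignment.

Unless $p=t=2$, the number $t$ is a unit. Then (V2) gives
$\xi_{j1}+\xi_{j2}+\xi_{j3}=1$ in $R$, and since $|R|\geq3$ the assignment is a
model. If $p=t=2$, equation (V2) only shows that this sum is odd. But then
Lemma \ref{lem-rigid} applies at every $x$, so that $f(x,y)$ is $y^2$ or
$(y+1)^2$ according as $f_1(x)$ is $0$ or $2$. On $\{0,1\}^d$ we have $f_1=2P$,
hence $f(x,0)=P(x)^2$. Both $f(x,0)$ and $P^2$ have degree at most $2e$, so
they have the same coefficient at $x^{E_{j1}\cup E_{j2}}$. Now (V3) gives
$2\xi_{j1}\xi_{j2}=0$. This excludes three true variables, and the assignment
is again a model. The first paragraph shows that every model is obtained.

Finally, suppose that a coset of solutions contains $f$ and $f'$ with different
models. Up to exchanging them, we have $f(1_I,y)=\theta(y)$ and
$f'(1_I,y)=\theta(y+1)$ for some $I$. The coset also contains $2f-f'$. By
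(\ref{eq-decode}), the function $2\theta(y)-\theta(y+1)$ equals $\theta(y)$ or
$\theta(y+1)$. Both contradict the last claim of Lemma \ref{lem-rigid}.
\end{proof}

Taking $N$ disjoint clauses, which have $3^N$ models, we see that the exponent
in Theorem \ref{thm-count} is optimal whenever $c>t$. No hypothesis is needed
for this.

\begin{corollary}
If $c>t$, then for infinitely many $n$ there is a $k$-constraint in a
transitive $p$-group of degree $n$ and class at most $c$ whose solution set is
not a union of fewer than $2^{\Omega(\log^en)}$ cosets.
\end{corollary}

\begin{theorem}\label{thm-lower}
Assume ETH, and let $c>2t(p,k)$. In transitive metabelian $p$-groups of
degree $n$ and class at most $c$, neither the satisfiability nor the linearity
of $k$-constraints can be decided in time $2^{o(\log^en)}$. In particular,
neither can be decided in polynomial time.
\end{theorem}
\begin{proof}
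Add to $\Phi$ one clause on three new variables, so that it has either no
model or at least three. In the first case $\cstr_\Phi$ has no solution and is
linear. In the second case it is satisfiable and, by Lemma
\ref{lem-reduction}, not linear. Since $e\geq2$, the instance is built in time
$2^{O(N^{1/e})}=2^{o(N)}$. Since $\log^en=O(N)$, an algorithm of either kind
would decide 1-satisfiability in time $2^{o(N)}$.
\end{proof}

\section{Conclusion and perspectives}\label{sec-concl}

Under ETH, and for $(p,k)\neq(2,3)$, the orbit by orbit method of \cite{BE}
can be carried out in polynomial time exactly up to class $2t(p,k)$. Beyond
this class a single orbit costs $2^{\Theta(\log^en)}$, so that the transitive
problem is neither polynomial nor NP-complete. For short lists large primes
help, since polynomials with few values then have high degree.

For $(p,k)=(2,3)$ we do not have matching bounds. Theorem \ref{thm-lower}
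applies for $c\geq5$, with exponent $\lfloor(c-1)/2\rfloor$. The algorithm of
Section \ref{sec-solve}, with (\ref{eq-base}) in place of Theorem
\ref{thm-count}, takes time $2^{O(\log^{c-1}n)}n^{O(1)}$. We expect the smaller
exponent to be the right one, but lists of size $3$ have no canonical clusters.

Finally, the constants in Theorem \ref{thm-count} come from Ramsey theorems
and from a qualitative inverse theorem. The algorithm does not need to know
them, but we have no useful bound on the degree of the polynomial in Corollary
\ref{cor-linear}. A direct proof for $e=1$ would tell whether the method is
practical in these groups.

\end{document}
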